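# How Many Moments Are Needed for the Uniform Convergence Rate of Kernel Regression Estimates?

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider regression estimates formed by choosing one of $M$ lists of $k$ arbitrary linear smoothers and then, at each point, one member of that list. We find their minimax rate of uniform convergence in probability when $k$ is fixed, the regression function has Hölder smoothness $p$ in $d$ variables, the design density is bounded above and below, and the errors have a bounded conditional moment of order $s>2$. If $\log M$ grows more slowly than every power of $n$, the classical rate is attainable if and only if $s\ge 2+d/(kp)$. In particular, the exponent $5/2$ of Mack and Silverman (1982) cannot be lowered by any linear estimate. Nor can it be lowered by a local choice of bandwidth below a fixed constant, if the kernel is radial, mildly regular and nonzero at the origin. For suitable kernels vanishing near the origin, and a smooth design density, every $s>2$ suffices.

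## I. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, and that $r(x)=E(Y\mid X=x)$ is to be estimated uniformly on a cube $J$. The estimate of Nadaraya (1964) and Watson (1964), with kernel $\delta$ and bandwidth $b$, is

$$r_n(x;b)=\sum_{i=1}^n\delta\Big(\frac{x-X_i}{b}\Big)Y_i\Big/\sum_{i=1}^n\delta\Big(\frac{x-X_i}{b}\Big).\tag{1}$$

When $r$ has smoothness $p$ and the errors are normal, the best uniform rate is (Stone (1982))

$$\rho_n=(n^{-1}\log n)^{p/(2p+d)}.$$

For $d=1$ and $p=2$, Mack and Silverman (1982) obtained rates arbitrarily close to $\rho_n$ under a moment condition on $Y$, and observed that the order $s$ of this moment has to exceed $5/2$ for their theorem to apply. Einmahl and Mason (2000) and Varron and Van Keilegom (2011) found exact constants. Einmahl and Mason (2005) gave bounds uniform in the bandwidth, which cover the optimal bandwidth for $p=2$ when $s\ge2+d/2$. Chen and Christensen (2015) showed that spline and wavelet least squares estimates attain $\rho_n$ with $2+d/p$ moments. Nonlinear methods need less. Assuming only a bounded conditional variance, Ben-Hamou and Guyader (2023) proved exponential bounds for medians of local averages, uniform in $x$ in the case of partitioning estimates.

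For one kernel estimate with a nonrandom bandwidth, the source of the number $2+d/p$ is familiar. The largest error may be of order $n^{1/s}$, and it leaves a peak of height $n^{1/s}/(nb^d)$. The cost of heavy tails has also been studied for other particular procedures: see Catoni (2012) for the sample mean, Averkamp and Houdré (2005) for wavelet thresholding, and Han and Wellner (2019) for least squares. In practice, however, a smoother is selected from a family in the light of the data, either globally, as in cross-validation, or separately at each point, as in Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Lepski (2008). Such a selection might avoid the large errors or make them cancel. We know of no earlier lower bound showing how much it can reduce the moment condition.

Call an estimate *linear* if it has the form

$$\ell(x)=w_0(x)+\sum_{i=1}^n w_i(x)Y_i,$$

where the weights are arbitrary measurable functions of $x$ and $X_1,\dots,X_n$. They need not be local, positive or bounded, and no condition is placed on the bias. Say that $\hat r$ is of *type* $(k,M)$ if there are linear estimates $\ell_{\lambda l}$, $\lambda\le M$, $l\le k$, such that for every sample some $\lambda$ satisfies

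$$\hat r(x)\in\{\ell_{\lambda1}(x),\dots,\ell_{\lambda k}(x)\}\qquad\text{for all }x\in J.$$

Thus type $(1,1)$ means linear, type $(1,M)$ is global selection, and type $(k,1)$ is pointwise selection.

We show that for fixed $k$ and $s>2$, under condition (C1) below, the minimax rate among estimates of type $(k,M)$ is $R_n=\max(\rho_n,\gamma_n)$, where

$$\gamma_n=\{n^{k(s-1)}(1+\log M)\}^{-1/\beta},\qquad \beta=\frac{kps+kd(s-1)+d}{p}.\tag{2}$$

Here $M$ may depend on $n$ in any way. For $d=1$ and $p=2$, pointwise selection among $1,2,3,\dots$ linear estimates therefore attains $\rho_n$ with $5/2,\ 9/4,\ 13/6,\dots$ moments, and with no fewer. Global selection with $2<s<5/2$ needs $\log M$ to be at least of order $n^{1-2s/5}(\log n)^{-3s/5}$. We also prove an almost sure lower bound for a single distribution, and treat pointwise selection from a continuum of bandwidths in (1).

The main step is Proposition 1. It gives an exponentially small bound on the probability that a list is accurate everywhere, although the errors of arbitrary linear estimates at different points may be highly dependent. Several other ingredients are borrowed. The prior made of disjoint bumps is classical (see Stone (1982)), the truncation is of the kind used by Fuk and Nagaev (1971), and the median of means goes back to Nemirovsky and Yudin (1983). The idea of measuring nonlinearity by the size of a library of linear methods appears in approximation theory in Temlyakov (1998).

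The technical work is done in Sect. II, and the theorems are collected in Sect. III.

## II. Some Preliminaries

Let $J_0=[0,1]^d$ and $J=[\frac14,\frac34]^d$, and write $\|\cdot\|$ for the supremum norm on $J$. Fix $p>0$. Let $\mathcal H$ be the set of functions on $J_0$ whose partial derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by one, those of the highest order being Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant one. Put $\varepsilon=Y-r(X)$. We denote by $\mathcal P$ the class of distributions satisfying

**(C1)** (a) $X$ has a given density $g$ on $J_0$, bounded away from zero and infinity;
(b) $r\in\mathcal H$;
(c) $E(|\varepsilon|^s\mid X)\le1$.

Lower bounds for a fixed error distribution will use

**(C2)** $\varepsilon$ is independent of $X$, symmetric and unimodal, has finite variance, and satisfies $P(|\varepsilon|\ge v)\ge c_0v^{-s}$ for some $c_0>0$ and all $v\ge1$.

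An example is Student's distribution with $s>2$ degrees of freedom, which has all moments of order less than $s$. The letters $c$ and $C$ denote positive constants, independent of $n$, which may change from line to line.

For $h>0$ set

$$q_n(h)=(nh^d)^{1-s}h^{-ps},\qquad Q_n(h)=h^{-d}q_n(h)^k.$$

Both decrease in $h$, and by (2),

$$Q_n(h)=(1+\log M)(\gamma_n/h^p)^\beta.\tag{3}$$

When $h^p=\rho_n$ we have $nh^d=\rho_n^{-2}\log n$, so that

$$q_n(h)=(\log n)^{1-s}\rho_n^{s-2},\qquad Q_n(h)=(\log n)^{-k(s-1)}\rho_n^{k(s-2)-d/p}.\tag{4}$$

The work of this section has three stages:

(i) an elimination inequality;
(ii) a lower bound for finite samples;
(iii) truncation and a matching construction.

For the first stage, let $Z=(Z_1,\dots,Z_m)$, where $Z_j$ is a finite random vector with coordinates $Z_{ji}=V_{ji}U_{ji}$. All the variables $V_{ji}\ge0$ and $U_{ji}$ are independent, and the $U_{ji}$ are uniform on $[-1,1]$. Let $u_j$ be a fixed vector in the $j$-th block of coordinates.

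**Proposition 1.** *Let $\tau>0$ and $0\le\pi\le1$. Suppose that for each $j$ and each vector $a$ with $a\cdot u_j=1$,*

$$P\big(\max_i|a_i|V_{ji}\ge2k\tau\big)\ge\pi.\tag{5}$$

*Let $f_{jl}$, $j\le m$, $l\le k$, be affine functions such that*

$$f_{jl}(z+u_{j'})-f_{jl}(z)=I\{j=j'\}\qquad\text{for all }j,j',l.\tag{6}$$

*Then*

$$P\big(\max_j\min_l|f_{jl}(Z)|\le\tau\big)\le(1-\tfrac12\pi^k)^m.$$

*Proof.* Put $\omega=1-\frac12\pi^k$. We use induction on $m$, the case $m=0$ being trivial. Write $Z'=(Z_2,\dots,Z_m)$, and let $F$ be the event that $\min_l|f_{jl}(Z)|\le\tau$ for every $j\ge2$.

Let $a^l$ be the vector of coefficients of $f_{1l}$ on the first block. By (6), $a^l\cdot u_1=1$. Let $E_0$ be the event that $\max_i|a^l_i|V_{1i}\ge2k\tau$ for every $l$. It is the intersection of $k$ increasing events in the independent variables $V_{1i}$. Such events are positively correlated (Harris (1960)), so $P(E_0)\ge\pi^k$. We now condition on $V_1=(V_{1i})_i$.

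For every fixed value of $Z_1$, the functions $f_{jl}$ with $j\ge2$ are affine in $Z'$ and satisfy (6). Hence $P(F\mid V_1)\le\omega^{m-1}$. We use this bound off $E_0$.

On $E_0$, fix $l$ and choose $i$ with $|a^l_i|V_{1i}\ge2k\tau$. Condition also on the coordinates of $Z_1$ other than $y=Z_{1i}$. Then

$$f_{1l}=a^l_iy+f(Z'),$$

where $f$ is affine and, by (6), invariant under translation by $u_2,\dots,u_m$. The conditional density of $y$ is at most $1/(2V_{1i})$. Substituting $t=a^l_iy+f(Z')$ and using Fubini's theorem, we see that the conditional probability of $F\cap\{|f_{1l}|\le\tau\}$ is at most

$$\frac1{2|a^l_i|V_{1i}}\int_{-\tau}^{\tau}P\left\{\max_{j\ge2}\min_{l'}\left|f_{jl'}\Big(\frac{t-f(Z')}{a^l_i},Z'\Big)\right|\le\tau\right\}dt.$$

For each $t$, the functions inside the probability are affine in $Z'$. They still satisfy (6), because of the invariance of $f$. The induction hypothesis therefore bounds the display by $\omega^{m-1}/(2k)$. Summing over $l$ gives the bound $\frac12\omega^{m-1}$ on $E_0$.

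The required probability is thus at most $\omega^{m-1}\{1-\frac12P(E_0)\}\le\omega^m$. ∎

We next apply this to linear estimates. Given $\ell_{\lambda l}$, let

$$D_n=\min_{\lambda\le M}\ \sup_{x\in J}\ \min_{l\le k}|\ell_{\lambda l}(x)-r(x)|.$$

This is the error of the best selection made with knowledge of $r$. It is a lower bound for the error of every estimate of type $(k,M)$ built on these lists.

Call $h$ *admissible* if $1/(2h)$ is an integer. Then $J$ divides into $m=(2h)^{-d}$ cubes of side $h$, with centres $x_j$. Fix a smooth function $\phi$ supported in $(-\frac12,\frac12)^d$ with $0\le\phi\le\phi(0)=1$, and set $\phi_j(x)=\phi((x-x_j)/h)$. Since the supports are disjoint, there is a constant $c_1>0$ such that $\sum_j\theta_j\phi_j\in\mathcal H$ whenever $\max_j|\theta_j|\le c_1h^p$.

**Proposition 2.** *Let $s\ge2$, let $h$ be admissible, and let $\alpha>0$. Put $N_0=2n/m$ and $T=2N_0\alpha$. Let the design points be arbitrary and fixed. Let $r=r_0+\sum_j\theta_j\phi_j$, where $r_0$ is fixed and the $\theta_j$ are independent and uniform on $[-\alpha,\alpha]$. Suppose the errors are independent of the $\theta_j$ and are i.i.d. copies of $VU$, where $U$ is uniform on $[-1,1]$, $V\ge0$ is independent of $U$, and, for some $0<c_0\le1$,*

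$$P(V\ge v)\ge c_0\min(1,T^{1-s}/v),\qquad0<v\le T.\tag{7}$$

*Then for any linear estimates $\ell_{\lambda l}$,*

$$P\Big(D_n\le\frac\alpha{4k}\Big)\le M\exp(-\tfrac14m\pi^k),\qquad \pi=\tfrac12c_0\min(1,N_0T^{-s}).\tag{8}$$

*Proof.* By a union bound it is enough to treat one list $\ell_1,\dots,\ell_k$. At least $m/2$ of the open cubes contain at most $N_0$ design points. Retain these cubes, and condition on all the errors and coefficients not belonging to them.

For a retained cube $j$, let $Z_j$ consist of $\theta_j$, with constant scale $\alpha$, and the errors at the design points in that cube. Let $u_j$ have coordinate $-1$ for $\theta_j$ and coordinate $\phi_j(X_i)$ for $\varepsilon_i$. Translation by $u_j$ leaves every $Y_i$ unchanged, lowers $r(x_j)$ by one, and leaves $r$ unchanged at the other centres. Hence the functions

$$f_{jl}=\ell_l(x_j)-r(x_j)$$

satisfy (6).

It remains to verify (5) with $\tau=\alpha/(4k)$. If $a\cdot u_j=1$, then $|a_0|+\sum_{i\ge1}|a_i|\ge1$, where $a_0$ is the coefficient of $\theta_j$. When $|a_0|\ge\frac12$, the event in (5) is certain.

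Otherwise the indices $i\ge1$ with $|a_i|\ge1/(4N_0)$ contribute at least $\frac14$ to $\sum_i|a_i|$. For these indices $v_i=\alpha/(2|a_i|)$ is at most $T$, so (7) gives

$$\sum_iP(V\ge v_i)\ge c_0\min\Big(1,\frac{T^{1-s}}{2\alpha}\Big)=2\pi.$$

By independence, the probability in (5) is at least $1-e^{-2\pi}\ge\pi$. Proposition 1 now gives (8). ∎

Condition (7) will be used in two cases.

First, suppose (C2) holds. By Khinchin's theorem (Feller (1971), Sect. V.9), a symmetric unimodal variable can be written as $VU$. Since $V\ge|\varepsilon|$, condition (7) holds for every $T$.

Second, given $T$, take $V_0\in[0,T]$ with equality in (7) for $c_0=\frac12$, and let $V=\max(1,V_0)$. Then $EV_0^s\le s/\{2(s-1)\}\le1$, and so $E|VU|^s\le2/(s+1)<1$. These errors satisfy both (7) and (C1)(c).

We also record that, for a constant $c$ depending only on $d$ and $s$,

$$N_0T^{-s}=c\,q_n(h)\,(h^p/\alpha)^s.\tag{9}$$

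The upper bounds rest on the following estimate for truncated sums.

**Proposition 3.** *Let $s>2$, $\rho_n\le h^p\le1$ and $N=nh^d$. Let the $\varepsilon_i$ be independent, with mean zero and $E|\varepsilon_i|^s\le1$. Suppose $|a_i|\le C_0$, and that at most $C_0N$ of the constants $a_i$ are nonzero. For each $K>0$ there is a constant $C=C(K,C_0,s,p,d)$ such that, for all $A\ge1$,*

$$P\Big\{\Big|\sum_ia_i\varepsilon_iI\{|\varepsilon_i|\le ANh^p\}\Big|>CANh^p\Big\}\le Cn^{-K}.$$

*Proof.* Put $S=Nh^p$ and $B=S/\log n$. Since $h^p\ge\rho_n$, we have $S^2\ge N\log n$.

The sum $\sum_ia_i\varepsilon_iI\{|\varepsilon_i|\le B\}$ has mean at most $CN/B\le CS$ in absolute value. Its variance is at most $CS^2/\log n$, and its terms are bounded by $CS/\log n$. By Bernstein's inequality it is at most $CS$ in absolute value, outside an event of probability $2n^{-K}$.

The expected number of $i$ with $a_i\ne0$ and $|\varepsilon_i|>B$ is at most $C_0N(N/\log n)^{-s/2}$. This is $O(n^{-\kappa})$ for some $\kappa>0$, because $N\ge n^{2p/(2p+d)}$ and $s>2$. By independence, the probability that there are $\lceil K/\kappa\rceil$ such indices is $O(n^{-K})$. Each of them adds at most $C_0AS$ to the sum. ∎

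The last result of the section is the construction which matches Proposition 2. Define

$$\Pi_n(A)=\inf_{\hat r}\ \sup_{P\in\mathcal P}P(\|\hat r-r\|>AR_n),$$

where the infimum is over estimates of type $(k,M_n)$.

**Proposition 4.** *If $s>2$ and $k$ is fixed, then $\lim_{A\to\infty}\limsup_n\Pi_n(A)=0$ for every sequence $M=M_n\ge1$.*

*Proof.* Take an admissible $h$ with $R_n\le h^p\le2^pR_n$, and put $N=nh^d$. Note that $m=o(n)$. Let $H\ge2$ be a fixed integer, to be chosen below. Divide the sample into $L=Hk$ groups of nearly equal size, arranged in $H$ batches of $k$ groups. In each of the $m$ cubes, fit a polynomial of degree $\lceil p\rceil-1$ to each group by least squares. Take the fit to be zero if it is not unique.

Let $\psi$ run over the monomials in $(x-x_j)/h$ of at most this degree. By (C1)(a) and Bernstein's inequality, with probability tending to one the design has the following property. Each group has at most $CN$ points in each cube, and the corresponding Gram matrix of the monomials has least eigenvalue at least $cN$. Condition on such a design. By Taylor's theorem, the maximum error of a fit on its cube is at most

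$$Ch^p+CN^{-1}\max_\psi\Big|\sum\psi(X_i)\varepsilon_i\Big|,$$

the sum being over the observations used.

Fix a large $A$, and call a fit *bad* if its error exceeds $\Delta=C'Ah^p$, where $C'$ is a sufficiently large constant. By Proposition 3 and Markov's inequality, a fit is bad with probability at most

$$\bar q=CA^{-s}q_n(h)+Cn^{-1}.$$

Different fits are conditionally independent. We may therefore *mark* the fits independently, each with probability exactly $\bar q$, in such a way that every bad fit is marked. The distribution of the marks does not depend on the design or on $P$.

By (4), $\bar q=O(n^{-\kappa})$ for some $\kappa>0$ not depending on $H$. Choose $H\ge2/\kappa$. The probability that some cube has at least half its fits marked is then at most $m2^L\bar q^{L/2}=o(1)$. We exclude this event from now on.

A pattern $\sigma\in\{1,\dots,H\}^m$ defines a list of $k$ linear estimates, which on cube $j$ are the fits from batch $\sigma_j$. Call a pair (cube, batch) *lost* if all its $k$ fits are marked, and let $W$ be the number of lost pairs. By (3),

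$$EW=Hm\bar q^k\le CA^{-sk}(1+\log M)+o(1).$$

Hence $W\le(1+\log M)/A$, outside an event of probability $CA^{1-sk}+o(1)$.

Draw $M$ patterns independently and uniformly. Every cube has a batch which is not lost, so each pattern avoids all lost pairs with probability at least $H^{-W}$. If $W=0$, they all do. If $1\le W\le(1+\log M)/A$ and $A\ge2\log H$, then $M\ge e^{A-1}$ and

$$MH^{-W}\ge(M/e)^{1/2}\ge e^{A/2-1}.$$

By averaging, there are $M$ nonrandom patterns, one of which avoids all lost pairs except with probability

$$CA^{1-sk}+\exp(-e^{A/2-1})+o(1).\tag{10}$$

The list of such a pattern contains, at each $x$, a value within $\Delta$ of $r(x)$.

It remains to make the selection from the data. Let $\tilde r(x)$ be a median of the $L$ fits at $x$, so that $\|\tilde r-r\|\le\Delta$. Choose the list minimizing $\sup_x\min_l|\ell_{\lambda l}(x)-\tilde r(x)|$, and at each $x$ choose its member nearest to $\tilde r(x)$. Outside an event of probability (10), the resulting estimate has error at most $3\Delta\le CAR_n$. ∎

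## III. Main Results

Throughout the theorems, $s>2$ and $k$ are fixed. The first two concern arbitrary linear estimates.

**Theorem A.** *Under (C1), for every sequence $M_n\ge1$, the minimax rate of estimates of type $(k,M_n)$ is $R_n=\max(\rho_n,\gamma_n)$, in the sense that*

$$\lim_{A\to\infty}\limsup_n\Pi_n(A)=0,\qquad\lim_{A\to0}\liminf_n\Pi_n(A)=1.$$

*This rate is of order $\rho_n$ if and only if, for some $c>0$ and all large $n$,*

$$1+\log M_n\ge c\,(\log n)^{-k(s-1)}\rho_n^{\,k(s-2)-d/p}.\tag{11}$$

*If $\log M_n=O(n^\eta)$ for every $\eta>0$, then (11) is equivalent to $s\ge2+d/(kp)$.*

In Theorem A the unfavourable distribution may change with $n$. At the cost of a logarithmic factor it can be held fixed.

**Theorem B.** *Suppose the errors satisfy (C2), $X$ has any distribution, and $\gamma_n\ge\rho_n$ for large $n$. For each $n$ let $M_n$ lists of $k$ linear estimates be given. Then there is an $r\in\mathcal H$, not depending on $n$, such that*

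$$\liminf_n\ (\log n)^2\gamma_n^{-1}D_n>0\qquad\text{w.p.1.}$$

*Proof of Theorem A.* The upper bound is Proposition 4, and (11) follows from (3) and (4). For the lower bound, fix a small $\eta>0$, take an admissible $h$ with $h^p\sim\eta R_n$, and put $\alpha=c_1h^p$.

Consider first those $n$ for which $\gamma_n\ge\rho_n$. Apply Proposition 2 conditionally on the design, with $r_0=0$ and the second error distribution described after it. By (4) and (9), $N_0T^{-s}\to0$. Hence (3) gives

$$m\pi^k\ge c\,\eta^{-\beta}(1+\log M_n)$$

for large $n$, with $c$ independent of $\eta$. For small $\eta$, the right side of (8) is therefore at most $\exp(-c\eta^{-\beta}/8)$. This bounds an average over $r\in\mathcal H$, so it also holds for some $r\in\mathcal H$.

For the remaining $n$ the bound is that of Stone (1982), whose short proof we recall. Take normal errors with a fixed variance $\sigma^2$ permitted by (C1), and let $r=\sum_j\theta_j\phi_j$ with $\theta_j=\pm\alpha$ independent and equally likely. An estimate with error less than $\alpha$ determines all the signs. Given the design, the $m$ testing problems are independent. The probability of determining every sign is thus at most

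$$\{1-\Phi(-\alpha N_0^{1/2}/\sigma)\}^{m/2},$$

where $\Phi$ is the standard normal distribution function. Here $\alpha^2N_0\le C\eta^2\log n$ and $m\ge n^c$, so the bound tends to zero for small $\eta$. ∎

*Proof of Theorem B.* For $\nu\ge1$, let $r^{(\nu)}$ be the random sum of bumps in Proposition 2 with $h=2^{-\nu}$ and $\alpha=c_12^{-\nu p}/(2\nu^2)$. Take these sums independent, and put $r=\sum_\nu r^{(\nu)}$. Since $\sum1/(2\nu^2)<1$, we have $r\in\mathcal H$.

Given $n$, choose $\nu$ with $2^{-\nu p}\asymp\gamma_n$. Then $\nu\asymp\log n$ and $\alpha\asymp\gamma_n(\log n)^{-2}$. Condition on the design and on $r_0=r-r^{(\nu)}$. By (4) and (9), $N_0T^{-s}\asymp q_n(h)(\log n)^{2s}\to0$. By (3),

$$m\pi^k\ge c(1+\log M_n)(\log n)^{2sk}.$$

The right side of (8) is therefore summable in $n$. The Borel–Cantelli lemma and Fubini's theorem give the conclusion for almost every $r$. ∎

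We now return to the estimate (1). A bandwidth chosen at each point from an interval escapes the restriction to fixed $k$. Whether this freedom helps depends on the kernel at the origin. Assume

**(C3)** $\delta(u)=\int I\{|u|\le v\}\,\mu(dv)$, where $\mu$ is a signed measure on $(0,\infty)$ with $\int(1+v^d)\,|\mu|(dv)<\infty$, and $\int\delta(u)\,du=1$.

This covers the normal kernel and the usual radial polynomial kernels of every order. Bandwidths for which the denominator of (1) vanishes are excluded from the infimum below.

**Theorem C.** *Suppose $2<s<2+d/p$, $X$ is uniform on $J_0$, and the errors satisfy (C2). Let $\delta$ satisfy (C3) with $\delta(0)\ne0$. Let $\gamma_n=n^{-p(s-1)/\{s(p+d)\}}$ be the rate (2) for $k=M=1$. Then there is a constant $b_0>0$, depending only on $\delta$, such that*

$$\lim_{A\to0}\liminf_n\ \sup_{r\in\mathcal H}P\Big\{\sup_{x\in J}\inf_{0<b\le b_0}|r_n(x;b)-r(x)|\ge A\gamma_n\Big\}=1.$$

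**Theorem D.** *Suppose (C1) holds and $g$ is a constant multiple of a function in $\mathcal H$. Let $\delta$ be a Lipschitz kernel vanishing outside $\{1<|u|<2\}$, with integral one and with zero moments of orders $1,\dots,\lceil p\rceil-1$. Take $M=1$ in (2) and put $h=R_n^{1/p}$. Let $\hat b(x)$ be a value of $b\in\{h,2h,\dots,2^{k-1}h\}$ minimizing*

$$\max\{|Y_i|:\ b<|X_i-x|<2b\}.$$

*Then $\sup_J|r_n(x;\hat b(x))-r(x)|=O_p(R_n)$. If $s\ge2+d/(kp)$, this supremum is $O(\rho_n)$ w.p.1.*

For $p\le2$, the kernel in Theorem D may be any smooth symmetric probability density supported in the annulus. For larger $p$ one multiplies such a density by a suitable polynomial.

*Proof of Theorem C.* Fix $\eta>0$, and let $h^p=\eta\gamma_n$ and $\Delta=c_2h^p$. For a suitable constant $c_2$, the function $r(x)=\Delta\cos(x^{(1)}/h)$ lies in $\mathcal H$, where $x^{(1)}$ is the first coordinate. Put

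$$S=nh^d\Delta=c_2\eta^{(p+d)/p}n^{1/s}.$$

The condition $s<2+d/p$ gives $nh^d\Delta^2\to\infty$.

Fix $x\in J$ with $r(x)\le-\Delta/2$, and let

$$\Psi(b)=\int_{J_0}\delta\Big(\frac{x-z}b\Big)\{r(z)-r(x)\}\,dz.$$

Taken over all of $\mathbb R^d$, this integral would equal $b^dr(x)\{\hat\delta(b/h)-1\}$, where $\hat\delta(t)=\int\delta(u)\cos(tu^{(1)})\,du$. Choose $b_0$ so that $\int_{|u|\ge1/(4b_0)}|\delta|\le\frac1{16}$. By the Riemann–Lebesgue lemma, choose $L$ so that $|\hat\delta|\le\frac14$ on $[L,\infty)$. Then $\Psi(b)\ge\Delta b^d/4$ for $Lh\le b\le b_0$. Since always $|\Psi(b)|\le2\Delta b^d\int|\delta|$, there is a constant $C_1$, depending only on $\delta$, such that

$$\Psi(b)\ge\Delta(\tfrac14b^d-C_1h^d),\qquad0<b\le b_0.\tag{12}$$

Next consider $n-1$ of the observations. Let $\zeta_i$ be either $Y_i-r(x)$ or $1$, and let $W(t)$ be the sum $\sum\zeta_iI\{|X_i-x|\le t\}$ minus its expectation. Symmetrization, followed by Doob's inequality with the observations ordered by distance from $x$, gives

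$$E\sup_{t\le t_0}W(t)^2\le Cnt_0^d.$$

Apply Chebyshev's inequality with $t_0=2^jh$ and sum over $j\ge0$. For each fixed $\xi>0$ this yields

$$P\{|W(t)|>\xi n\Delta(t^d+h^d)\text{ for some }t\}\le\frac C{\xi^2nh^d\Delta^2}\to0,\tag{13}$$

uniformly in $x$. Choose $\xi$ so that $\xi\int(1+v^d)|\mu|(dv)\le\frac1{16}$. Outside the events in (13), condition (C3) shows that the centred sums $\sum\delta((x-X_i)/b)\zeta_i$ are at most $n\Delta(b^d+h^d)/16$ in absolute value, for all $b$ at once.

Call an observation *special* if

$$X_j\in J,\qquad r(X_j)\le-\Delta/2,\qquad\delta(0)\varepsilon_j\ge(C_1+\tfrac18)S.$$

By (C2), for large $n$ this has probability at least $K_\eta/n$, where $K_\eta\to\infty$ as $\eta\to0$. Restrict the range of $X_j$ further so that the probability is exactly $K_\eta/n$. A special observation then exists with probability tending to $1-e^{-K_\eta}$. The probability that, for some special $j$, the other $n-1$ observations fall in one of the events (13) with $x=X_j$ is at most $K_\eta\cdot o(1)$.

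Suppose $j$ is special and those events do not occur. At $x=X_j$, (12) gives, for all $b\le b_0$,

$$\sum_{i=1}^n\delta\Big(\frac{x-X_i}b\Big)\{Y_i-r(x)\}\ge\tfrac1{16}n\Delta(b^d+h^d),$$

while the denominator of (1) is at most $Cn(b^d+h^d)$ in absolute value. Hence $|r_n(x;b)-r(x)|\ge c\Delta$ for all such $b$. Letting $\eta\to0$ completes the proof. ∎

*Proof of Theorem D.* Put $N=nh^d$ and $S=Nh^p$, so that $(N\log n)^{1/2}\le S=o(N)$. Fix $A\ge1$ and let $\varepsilon_i'=\varepsilon_iI\{|\varepsilon_i|\le2AS\}$. For each of the $k$ bandwidths write $\delta_i=\delta((x-X_i)/b)$. With probability one, for large $n$ and all $x\in J$,

$$\sum\delta_i\ge cN,\qquad\Big|\sum\delta_i\{r(X_i)-r(x)\}\Big|\le CS,\qquad\Big|\sum\delta_i\varepsilon_i'\Big|\le CAS.\tag{14}$$

Indeed, Taylor expansion shows that the first two sums have means $nb^d\{g(x)+o(1)\}$ and $O(S)$. On a grid of mesh $n^{-3}$, their deviations are $O(S)$ by Bernstein's inequality, which also shows that only $O(N)$ of the $\delta_i$ are nonzero. The third bound on the grid follows from Proposition 3, applied conditionally on the design with $K=3d+2$. The exceptional probabilities are summable, and the Lipschitz property extends the bounds to $J$.

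Call an observation *large* if $|\varepsilon_i|>AS$. The $k$ annuli about $x$ are disjoint. If the ball of radius $2^kh$ about $x$ contains fewer than $k$ large observations, one annulus contains none. Since $|r|\le1$, every error in the chosen annulus is then at most $AS+2\le2AS$ in absolute value. By (14), the error of the estimate at $x$ is at most $CAh^p$.

Each such ball lies in one of $O(h^{-d})$ fixed cubes of side $O(h)$. The probability that some ball contains $k$ large observations is therefore at most

$$Ch^{-d}\{N(AS)^{-s}\}^k=CA^{-sk}Q_n(h)\le CA^{-sk}.\tag{15}$$

This proves the first assertion.

If $s\ge2+d/(kp)$, then (3) and (4) give $R_n=\rho_n$ and $Q_n(h)\le(\log n)^{-k(s-1)}$ for large $n$. Take $A=1$. On the block $2^{j-1}<n\le2^j$, the quantities $h$ and $S$ vary by bounded factors. Apply the argument for (15) once, to the first $2^j$ observations, with the largest $h$ and the smallest $S$ of the block. The resulting probabilities are $O(j^{-k(s-1)})$, and are summable. ∎

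We close with three remarks.

First, take $d=1$, $p=2$ and $k=M=1$ in Theorem B, with Student errors on $s\in(2,\frac52)$ degrees of freedom. The function constructed in the proof has a bounded continuous second derivative, and $Y$ has bounded conditional moments of every order less than $s$. Yet the uniform error is eventually at least

$$c\,n^{-2(s-1)/(3s)}(\log n)^{-2}\qquad\text{w.p.1},$$

and $2(s-1)/(3s)<\frac25$. Thus the exponent $\frac52$ is sharp for every sequence of linear estimates, even when the distribution is held fixed, as it is in Mack and Silverman's theorem.

Second, the lower bounds extend to continuous global tuning parameters. Suppose the lists are indexed by $[0,1]^{d_n}$, and each weight is Lipschitz in the index, for the maximum norm, with constant $n^C$ uniformly in $x$ and the design. When $\max_i|Y_i|\le n$, a grid with $\log M=O(d_n\log n)$ reproduces every list to within $n^{-1}$. Hence $n^{o(1)}$ such parameters leave the threshold $2+d/(kp)$ unchanged.

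Third, Proposition 2 allows $s=2$, and its constants do not depend on $k$. Take $M=1$, $k\le\log n$, $h^p\sim\rho_n(\log n)^2$ and $\alpha=c_1h^p$. Then $\alpha/(4k)\ge c\rho_n\log n$, $m\ge n^c$ and $\pi\ge(\log n)^{-C}$. So with two moments only, pointwise selection cannot attain $\rho_n$ with $k=o(\log n/\log\log n)$ linear estimates. We have not determined the exact order of $k$ needed in this case.

## References

Averkamp, R., Houdré, C.: Wavelet thresholding for nonnecessarily Gaussian noise: functionality. Ann. Statist. **33**, 2164–2193 (2005)

Ben-Hamou, A., Guyader, A.: On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498 (2023)

Catoni, O.: Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist. **48**, 1148–1185 (2012)

Chen, X., Christensen, T.M.: Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. J. Econometrics **188**, 447–465 (2015)

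Einmahl, U., Mason, D.M.: An empirical process approach to the uniform consistency of kernel-type function estimators. J. Theoret. Probab. **13**, 1–37 (2000)

Einmahl, U., Mason, D.M.: Uniform in bandwidth consistency of kernel-type function estimators. Ann. Statist. **33**, 1380–1403 (2005)

Feller, W.: An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. New York: Wiley (1971)

Fuk, D.Kh., Nagaev, S.V.: Probability inequalities for sums of independent random variables. Theor. Probab. Appl. **16**, 643–660 (1971)

Goldenshluger, A., Lepski, O.: Universal pointwise selection rule in multivariate function estimation. Bernoulli **14**, 1150–1190 (2008)

Han, Q., Wellner, J.A.: Convergence rates of least squares regression estimators with heavy-tailed errors. Ann. Statist. **47**, 2286–2319 (2019)

Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. **56**, 13–20 (1960)

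Lepski, O.V., Mammen, E., Spokoiny, V.G.: Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Statist. **25**, 929–947 (1997)

Mack, Y.P., Silverman, B.W.: Weak and strong uniform consistency of kernel regression estimates. Z. Wahrscheinlichkeitstheorie verw. Gebiete **61**, 405–415 (1982)

Nadaraya, E.A.: On estimating regression. Theor. Probab. Appl. **9**, 141–142 (1964)

Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. New York: Wiley (1983)

Stone, C.J.: Optimal global rates of convergence for nonparametric regression. Ann. Statist. **10**, 1040–1053 (1982)

Temlyakov, V.N.: Nonlinear Kolmogorov widths. Math. Notes **63**, 785–795 (1998)

Varron, D., Van Keilegom, I.: Uniform in bandwidth exact rates for a class of kernel estimators. Ann. Inst. Statist. Math. **63**, 1077–1102 (2011)

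Watson, G.S.: Smooth regression analysis. Sankhyā Ser. A **26**, 359–372 (1964)
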